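\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{{\boldsymbol{M}}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}

\title{A Short Proof for Linear Distance Metric Learning\\ with Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear distance metric learning, one fits a Mahalanobis distance and a threshold to pairs of points marked close or far. Alishahi, Little, and Phillips proved that maximum likelihood recovers both from noisy labels, and bounded the number of samples needed. We give a short proof of their result. Uniform convergence of the loss follows from Hoeffding's inequality at one randomly chosen parameter, with no cover, symmetrization, or contraction inequality. The passage from the loss to the parameters is an integration by parts. The proof needs no new assumption and improves their bounds: a factor $\log d$ disappears from the sample complexity, and a factor exponential in the dimension $d$ becomes polynomial in the recovery guarantee.
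\end{abstract}

\section{Introduction}

Distance metric learning (DML) uses examples of similar and dissimilar objects to decide how distances between objects should be measured. In the linear version, the objects are points of $\R^d$ and the candidates are the Mahalanobis distances $\|\x-\y\|_\M=\sqrt{(\x-\y)^\top\M(\x-\y)}$, where $\M$ is positive semi-definite (p.s.d.). Generalization bounds for this problem appear in \citet{VB15} and \citet{CGY16}, and recovery of $\M$ from triplet comparisons is treated in \citet{JMN17}.

\citet{ALP}, whom we abbreviate as ALP, study pairs that are labeled by comparing a noisy squared distance with an unknown threshold. Their main result says how many pairs suffice for maximum likelihood to approach the ground truth, first in loss and then in parameters. Here we prove it again by a shorter route.

\subsection{Formulation}
We observe $N$ i.i.d.\ differences $\z_i=\x_i-\y_i$ with labels $\ell_i\in\{-1,+1\}$, standing for Close and Far. The labels come from a ground truth $\theta^*=(\M^*,\tau^*)$ in a bounded parameter set $\Theta$. The estimate $\hat\theta=(\hat\M,\hat\tau)$ minimizes the average negative log-likelihood $R_N$ over $\Theta$, and $R=\E R_N$ is the true loss. Section~\ref{sec:model} gives the details.

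\subsection{Core results}
ALP state their main result in three parts, namely their Theorems 4, 5, and 11. We prove all three.
\begin{itemize}
\item \emph{Uniform convergence} (Theorem~\ref{thm:uc}). With probability at least $1-\delta$, we have $|R_N-R|<\eps$ on all of $\Theta$ once $N$ reaches
\[
N_d(\eps,\delta)=O\Big(\frac1{\eps^2}\Big[\log\frac1\delta+d^2\log\frac1\eps\Big]\Big).
\]
The bound of ALP has $\log\frac d\eps$ in place of $\log\frac1\eps$.
\item \emph{Accuracy in loss} (Theorem~\ref{thm:loss}). With the same probability, $N_d(\eps/2,\delta)$ samples give $R(\hat\theta)-R(\theta^*)<\eps$.
\item \emph{Accuracy in parameters} (Theorem~\ref{thm:recovery}). If the data density is bounded below on the unit ball, then, with the same probability,
\[
N_d\Big(\frac{\omega^2C(d)^2\eps^2}{(d+3)^4},\,\delta\Big)
\quad\text{samples give}\quad
\|\hat\M-\M^*\|_2+|\hat\tau-\tau^*|<\eps .
\]
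Here $\omega$ and $C(d)$ are the constants that ALP attach to the noise and to the density. Their bound has $800\cdot18^{2d}$ in place of $(d+3)^4$.
\end{itemize}
Their guarantees for low-rank truncation follow at once (Corollary~\ref{cor:rank}).

\subsection{The Two Ideas}
Suppose that $R_N$ and $R$ differ by $\eps$ at some parameter. Shrink $\Theta$ toward that parameter. The two losses still differ by $\eps/2$ on the whole shrunken copy, and we know exactly what fraction of the volume this copy occupies, whatever the shape of $\Theta$. So a random parameter detects the discrepancy with at least that probability. But a random parameter is independent of the sample, and Hoeffding's inequality says that it rarely detects anything. We borrow the shrunken copy from the analysis of universal portfolios by \citet{BK99}.

For recovery, we must bound the matrix of a quadratic function by the average size of the function. The matrix is half the Hessian, so we integrate by parts twice against a weight that vanishes to second order on the unit sphere.

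\subsection{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:conv} proves the statements about the loss, and Section~\ref{sec:approx} those about the parameters. Section~\ref{sec:related} compares the argument with earlier ones and gives the sources of its ideas. No result of ALP is used.

\section{Model and a Key Observation}\label{sec:model}

\subsection{Data and Model Assumptions}
The assumptions are those of ALP. Fix $\beta,F>0$ and $0<B\le\beta F$. The ground truth satisfies
\begin{equation}\tag{Model Assumption}
\theta^*\in\Theta=\{(\M,\tau)\colon \M\succeq0,\ \|\M\|_2\le\beta,\ 0\le\tau\le B\},
\end{equation}
where $\|\cdot\|_2$ is the spectral norm. The $\z_i$ are i.i.d.\ with a Lebesgue density $f$, and
\begin{equation}\tag{Data Assumption}
f(\z)=0\quad\text{whenever}\quad\|\z\|^2>F.
\end{equation}
From now on, data points are understood to satisfy $\|\z\|^2\le F$.

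The pairs $\theta=(\M,\tau)$ with $\M$ symmetric and $\tau\in\R$ form a vector space of dimension
\[
p=\frac{d(d+1)}2+1,
\]
in which $\Theta$ is compact and convex and has nonempty interior. For any such pair, put
\[
q_\theta(\z)=\z^\top\M\z-\tau,\qquad
\|\theta\|=\|\M\|_2+|\tau|,\qquad
\|\theta\|_{L_1(f)}=\int f(\z)\,|q_\theta(\z)|\dd\z .
\]
Note that $q_\theta$ is linear in $\theta$. For $\theta\in\Theta$, both $\z^\top\M\z$ and $\tau$ lie in $[0,\beta F]$, so
\begin{equation}\label{eq:range}
|q_\theta(\z)|\le\beta F.
\end{equation}
The labels are given by
\begin{equation}\tag{Label Assumption}
\ell_i=-1\iff q_{\theta^*}(\z_i)+\eta_i<0,
\end{equation}
where the noise terms $\eta_i$ are i.i.d., independent of the $\z_i$, and have distribution function $\Phi$. The noise is \emph{simple}: its density $\Phi'$ is even, continuous, and positive, and $-\log\Phi$ is convex and $\zeta$-Lipschitz on $[-\beta F,\beta F]$. Logistic, Normal, Laplace, and Hyperbolic secant noise are examples. Set
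\[
T=-\log\Phi(-\beta F)\qquad\text{and}\qquad\omega=\min_{|\eta|\le\beta F}\Phi'(\eta).
\]

Since the noise is symmetric, a point $\z$ receives the label $\ell$ with probability $\Phi(\ell\,q_{\theta^*}(\z))$. The loss of one observation, the empirical loss, and the true loss are therefore
\[
L_\theta(\z,\ell)=-\log\Phi\big(\ell\,q_\theta(\z)\big),\qquad
R_N(\theta)=\frac1N\sum_{i=1}^NL_\theta(\z_i,\ell_i),\qquad
R(\theta)=\E L_\theta(\z_1,\ell_1).
\]
By \eqref{eq:range}, we have $0\le L_\theta\le T$ for $\theta\in\Theta$.

We say that $\hat\theta$ \emph{fits the sample} if $R_N(\hat\theta)\le R_N(\theta^*)$. Our results cover every $\hat\theta\in\Theta$ that fits the sample, and so every minimizer of $R_N$ over $\Theta$. These are the minimizers to which the proofs of ALP apply. Appendix~\ref{app:cone} explains what happens if the bounds $\beta$ and $B$ are not enforced during the minimization.

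\subsection{Shrinking the Parameter Set}
\begin{observation}\label{obs:shrink}
Let $\theta_0\in\Theta$ and $0<t\le1$. The set $\Theta'=(1-t)\theta_0+t\Theta$ lies in $\Theta$ and has volume $t^p\vol(\Theta)$. Every $\theta'\in\Theta'$ satisfies $|L_{\theta'}-L_{\theta_0}|\le2t\zeta\beta F$.
\end{observation}
\begin{proof}
The first two claims follow from convexity and scaling. If $\theta'=(1-t)\theta_0+t\theta$ with $\theta\in\Theta$, then $|q_{\theta'}-q_{\theta_0}|=t\,|q_\theta-q_{\theta_0}|\le2t\beta F$ by \eqref{eq:range}. Now use that $-\log\Phi$ is $\zeta$-Lipschitz.
\end{proof}

\section{Sample Complexity and the Loss Function}\label{sec:conv}

We use one concentration inequality \citep{Hoe63}: if $X_1,\dots,X_N$ are i.i.d.\ with values in $[0,T]$, then
\[
P\Big(\Big|\frac1N\sum_{i=1}^NX_i-\E X_1\Big|\ge\alpha\Big)\le2e^{-2N\alpha^2/T^2}\qquad\text{for all }\alpha>0.
\]
Throughout, $\eps>0$ and $0<\delta<1$. Define
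\[
N_d(\eps,\delta)=\frac{2T^2}{\eps^2}\left[\log\frac2\delta+p\log\Big(1+\frac{8\zeta\beta F}{\eps}\Big)\right].
\]
For $\eps\le1/2$ this has the order stated in the introduction, where, as in ALP, the constants of the model are held fixed.

\begin{theorem}\label{thm:uc}
If $N\ge N_d(\eps,\delta)$, then, with probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}|R_N(\theta)-R(\theta)|<\eps.
\]
\end{theorem}
\begin{proof}
The function $G=|R_N-R|$ is continuous on the compact set $\Theta$, so it attains its supremum. Let $A$ be the event that $G(\theta_0)\ge\eps$ for some $\theta_0\in\Theta$. Draw $\xi$ uniformly from $\Theta$, independently of the sample, and put $t=(1+8\zeta\beta F/\eps)^{-1}$. We claim that
\begin{equation}\label{eq:twoways}
t^p\,P(A)\;\le\;P\big(G(\xi)\ge\eps/2\big)\;\le\;2e^{-N\eps^2/(2T^2)}.
\end{equation}
For the right inequality, fix $\xi$ and apply Hoeffding's inequality. For the left one, fix a sample in $A$ and a corresponding $\theta_0$. On the set $\Theta'$ of Observation~\ref{obs:shrink}, both $R_N$ and $R$ stay within $2t\zeta\beta F\le\eps/4$ of their values at $\theta_0$. Hence $G\ge\eps/2$ on $\Theta'$, and $\xi$ falls in $\Theta'$ with probability $t^p$.

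Finally, $N\ge N_d(\eps,\delta)$ says exactly that the right side of \eqref{eq:twoways} is at most $t^p\delta$.
\end{proof}

The next lemma shows how the true loss grows away from $\theta^*$. This step is standard: it is Pinsker's inequality for a coin, and it corresponds to Theorem 7 of ALP.

\begin{lemma}\label{lem:growth}
For every $\theta\in\Theta$, we have $R(\theta)-R(\theta^*)\ge2\omega^2\|\theta-\theta^*\|_{L_1(f)}^2$.
\end{lemma}
\begin{proof}
Fix $\z$, and let $a=\Phi(q_{\theta^*}(\z))$ and $b=\Phi(q_\theta(\z))$. The expectation of $L_\theta-L_{\theta^*}$ over the label is
\[
a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=\int_a^b\frac{s-a}{s(1-s)}\dd s\ \ge\ 2(b-a)^2\ \ge\ 2\omega^2q_{\theta-\theta^*}(\z)^2,
\]
since $s(1-s)\le1/4$ and $\Phi'\ge\omega$ on $[-\beta F,\beta F]$. Average over $\z$ and apply Jensen's inequality.
\end{proof}

A nonzero polynomial vanishes only on a set of measure zero. So the lemma also shows that $\theta^*$ is the only minimizer of $R$ on $\Theta$.

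\begin{theorem}\label{thm:loss}
If $N\ge N_d(\eps/2,\delta)$, then, with probability at least $1-\delta$, every $\hat\theta\in\Theta$ that fits the sample satisfies
\[
0\le R(\hat\theta)-R(\theta^*)<\eps.
\]
The first inequality is strict unless $\hat\theta=\theta^*$.
\end{theorem}
\begin{proof}
We have just proved the claims about the first inequality. By Theorem~\ref{thm:uc}, with probability at least $1-\delta$ we have $R(\hat\theta)<R_N(\hat\theta)+\eps/2\le R_N(\theta^*)+\eps/2<R(\theta^*)+\eps$.
\end{proof}

\section{Approximation and Dimensionality Reduction}\label{sec:approx}

\subsection{How Close is the Estimate to the Ground Truth?}
It remains to compare $\|\cdot\|_{L_1(f)}$ with $\|\cdot\|$. Let $B^d$ be the unit ball of $\R^d$. When $f\ge c>0$ on $B^d$, write
\[
C(d)=c\vol(B^d)=\frac{c\,\pi^{d/2}}{\Gamma(d/2+1)}.
\]

\begin{lemma}\label{lem:parts}
If $f\ge c>0$ on $B^d$, then every $\theta=(\M,\tau)$ with $\M$ symmetric satisfies
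\[
\|\theta\|\le\frac{(d+3)^2}{C(d)}\,\|\theta\|_{L_1(f)}.
\]
\end{lemma}
\begin{proof}
Write $\langle g\rangle$ for the average of a function $g$ over $B^d$. Choose a unit vector $\bu$ with $|\bu^\top\M\bu|=\|\M\|_2$, and let $\psi(\z)=(1-\|\z\|^2)^2$. Then
\[
\langle\psi\rangle=d\int_0^1(1-r^2)^2r^{d-1}\dd r=\frac8{(d+2)(d+4)},
\]
and $\partial_{\bu}^2\psi=8(\bu^\top\z)^2-4(1-\|\z\|^2)$ lies in $[-4,8]$ on $B^d$. Both $\psi$ and its gradient vanish on the unit sphere. Integrating by parts twice along each chord parallel to $\bu$, we get
\[
\langle q_\theta\,\partial_{\bu}^2\psi\rangle=\langle\psi\,\partial_{\bu}^2q_\theta\rangle=2\,\bu^\top\M\bu\,\langle\psi\rangle.
\]
Therefore $2\|\M\|_2\le(d+2)(d+4)\langle|q_\theta|\rangle$. Also $|\tau|\le|q_\theta(\z)|+\|\M\|_2$ for every $\z\in B^d$, so
\[
\|\theta\|\le2\|\M\|_2+\langle|q_\theta|\rangle\le(d+3)^2\langle|q_\theta|\rangle.
\]
Since $f\ge c$ on $B^d$, we have $C(d)\langle|q_\theta|\rangle\le\|\theta\|_{L_1(f)}$.
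\end{proof}

\begin{theorem}\label{thm:recovery}
Each of the following holds with probability at least $1-\delta$, simultaneously for all $\hat\theta\in\Theta$ that fit the sample.
\begin{enumerate}
\item If $N\ge N_d(\omega^2\eps^2,\delta)$, then $\|\hat\theta-\theta^*\|_{L_1(f)}<\eps$.
\item If $f\ge c>0$ on $B^d$ and $N\ge N_d\Big(\dfrac{\omega^2C(d)^2\eps^2}{(d+3)^4},\delta\Big)$, then
\[
\|\hat\M-\M^*\|_2+|\hat\tau-\tau^*|<\eps.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:growth} and Theorem~\ref{thm:loss} give $2\omega^2\|\hat\theta-\theta^*\|_{L_1(f)}^2\le R(\hat\theta)-R(\theta^*)<2\omega^2\eps^2$, which is the first part. For the second, use the first with $C(d)\eps/(d+3)^2$ in place of $\eps$, and apply Lemma~\ref{lem:parts} to $\hat\theta-\theta^*$.
\end{proof}

The function $N_d$ decreases in its first argument, and $(d+3)^2\le18^d$ for all $d\ge1$. So the two parts contain Corollary 8 and Theorem 11 of ALP, and the proof of their main result is complete. If $f$ is uniform on $B^d$, then $C(d)=1$, and the sample size in the second part is polynomial in $d$.

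\subsection{Low-Rank Truncation}
For completeness, we deduce Theorems 14 and 15 of ALP, in the same way as they do. Let $\hat\M_k$ be the matrix $\hat\M$ with its $d-k$ smallest eigenvalues replaced by zero.

\begin{corollary}\label{cor:rank}
Let $\hat\theta\in\Theta$ fit the sample.
\begin{enumerate}
\item On the event of Theorem~\ref{thm:loss}, if the $d-k$ smallest eigenvalues of $\hat\M$ are at most $\gamma$, then
\[
0\le R(\hat\M_k,\hat\tau)-R(\theta^*)<\eps+\zeta F\gamma.
\]
\item Suppose that $\M^*$ has rank $r$ and smallest positive eigenvalue $\lambda>3\eps$. On the event of the second part of Theorem~\ref{thm:recovery}, exactly $d-r$ eigenvalues of $\hat\M$ are below $\eps$, the others exceed $2\lambda/3$, and $\|\hat\M_r-\M^*\|_2<2\eps$.
\end{enumerate}
\end{corollary}
\begin{proof}
Truncation keeps the parameter in $\Theta$ and changes $q_{\hat\theta}$ by at most $F\gamma$, so it changes $R$ by at most $\zeta F\gamma$. This gives the first part. By Weyl's inequality, the $j$-th largest eigenvalues of $\hat\M$ and $\M^*$ differ by at most $\|\hat\M-\M^*\|_2<\eps$ for every $j$. This gives the claims about the eigenvalues. In particular $\|\hat\M_r-\hat\M\|_2<\eps$, and the triangle inequality finishes the proof.
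\end{proof}

\section{Related Work}\label{sec:related}

We know of no later proof written for the model of ALP. There are, however, three standard methods that yield a bound like Theorem~\ref{thm:uc}. We compare with each of them, and then turn to parameter recovery.

\subsection{Covering Arguments}
ALP put a metric on $\Theta$ and show that both losses are Lipschitz in it. They then embed the matrices in a Frobenius ball, quote a covering bound for that ball, and take a union bound over a product cover. One can remove their factor $\log d$ with a better cover, obtained from a maximal separated set and a comparison of volumes \citep[Section 4.2]{Ver18}. Inequality \eqref{eq:twoways} also rests on the scaling of volume, but applies it directly to the set of bad parameters. The metric, the separated set, the bound on its size, and the union bound are then not needed.

\subsection{Rademacher Complexity}
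Much of the theory of metric learning uses Rademacher averages \citep{VB15,CGY16,JMN17}. A proof along these lines combines the bounded differences inequality, symmetrization, the contraction inequality, and an estimate for the norm of a random sum of matrices. It is brief when these tools are quoted, but each has its own proof, and the first already generalizes the only inequality we quote. In return, this method gives more than the theorem of ALP asks for. For instance, \citet{VB15} obtain a sample complexity linear in $d$ for Lipschitz losses on pairs.

\subsection{Averaging over Parameters}
\citet{BK99} analyze Cover's universal portfolio by shrinking the simplex toward the best portfolio and computing the volume of the copy. \citet{HAK07} do the same for a general convex set in online optimization. Observation~\ref{obs:shrink} is their device, centered at the worst parameter instead of the best one.

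Replacing a union bound by an average over parameters is the idea of the PAC-Bayesian method \citep{McA99,Cat07}. The closest instance we know is in \citet[Section 2.1]{Zhi21}, who avoids a net for sample covariance matrices by using uniform distributions on a ball and on smaller balls inside it. That argument goes through the variational formula for relative entropy and an exponential moment with a tuned parameter. Our proof can be viewed as an elementary case of the method, in which only the exchange of two integrals remains.

\subsection{From the Loss to the Parameters}
Versions of Lemma~\ref{lem:growth} appear in ALP and, earlier, in \citet[Section 2.3]{JMN17}. Lemma~\ref{lem:parts} replaces Lemma 9 of ALP, which has $20\cdot18^d$ in place of $(d+3)^2$. Their proof distinguishes two cases according to the size of $|\tau|$. It finds a truncated cone or a small ball on which $|q_\theta|$ is large, and computes its volume. These regions are exponentially small, whereas our weight $\psi$ uses the whole ball.

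Weights like $\psi$ are known in finite element analysis as bubble functions \citep{Verf94}. A polynomial constant could also be extracted from the exact formula for the $L_2$ norm of a quadratic on a ball \citep[Corollary 3.3]{Zha12}, which is proved by integrating the monomials of degree at most four.

\section{Conclusion and Discussion}

The main result of ALP follows from three short computations: the two estimates in \eqref{eq:twoways}, the one-dimensional integral in Lemma~\ref{lem:growth}, and the integration by parts in Lemma~\ref{lem:parts}. None of them uses the convexity of $-\log\Phi$. The guarantees therefore also hold for noise such as the Cauchy distribution, although minimizing $R_N$ may then be difficult.

\subsection{Limitations}
We have aimed at a simple proof, and we do not claim that the rates are optimal. As noted above, Rademacher averages give a better dependence on $d$ for the loss. As in ALP, the loss must match the noise, $\omega$ can be very small when $\beta F$ is large, and $C(d)$ can be very small for densities far from uniform.

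\appendix

\section{Minimizing without the Norm Bounds}\label{app:cone}

ALP write their optimization problem over the cone $\mathcal K=\{(\M,\tau)\colon\M\succeq0,\ \tau\ge0\}$, while their proofs take the minimizer to lie in $\Theta$. We show here that parameter recovery extends to $\mathcal K$, and that the loss guarantee for arbitrary $f$ does not. Nothing above depends on this appendix.

\paragraph{Parameter recovery extends.}
Suppose that $-\log\Phi$ is convex on all of $\R$, as it is for the four examples in Section~\ref{sec:model}. Then $R_N$ is convex on $\mathcal K$. Let $\eps\le1$ and $f\ge c>0$ on $B^d$. The latter forces $F\ge1$, so $B+1\le(\beta+1)F$. We may therefore apply the second part of Theorem~\ref{thm:recovery} to the set $\Theta^+$ with bounds $\beta+1$ and $B+1$, computing $\zeta$, $T$, $\omega$, and $N_d$ for these bounds.

On the resulting event, suppose that $\hat\theta\in\mathcal K$ fits the sample and $\|\hat\theta-\theta^*\|\ge\eps$. Consider the point of the segment from $\theta^*$ to $\hat\theta$ at distance exactly $\eps$ from $\theta^*$. It lies in $\Theta^+$, and it fits the sample by convexity, which contradicts the theorem. Hence every $\hat\theta\in\mathcal K$ that fits the sample satisfies $\|\hat\theta-\theta^*\|<\eps$.

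\paragraph{The loss guarantee needs the bounds.}
Take $d=\beta=B=F=1$, Logistic noise, and $\theta^*=(0,0)$. The labels are then fair coins, and $R(\theta^*)=\log2$. Fix any $N\ge3$ and $0<s<1/2$. Let $z$ be uniform on $[1/2,1]$ with probability $1/N$, and uniform on $[0,s]$ otherwise. With probability at least $1/(8e)$, exactly one sample point lies in $[1/2,1]$ and the three largest points are labeled $+1,-1,+1$.

On this event, every $\theta\ne0$ has $\ell_iq_\theta(z_i)<0$ for some $i$, because $q_\theta$ is affine in $z^2$. Since $L_\theta\ge\max\{0,-\ell q_\theta\}$, the function $R_N$ tends to infinity with $\|\theta\|$, and so has a minimizer $(\hat M,\hat\tau)$ on $\mathcal K$. At any minimizer,
\[
0\le N\,\frac{\partial R_N}{\partial M}
=-\sum_{i=1}^N\frac{\ell_iz_i^2}{1+e^{\ell_iq_{\hat\theta}(z_i)}}
\le Ns^2-\frac1{4(1+e^{\hat M})},
\]
so $1+e^{\hat M}\ge1/(4Ns^2)$. On the other hand, $q_{\hat\theta}(z+\frac14)-q_{\hat\theta}(z)\ge\hat M/4$ for $z\in[\frac12,\frac34]$. The average of $|q_{\hat\theta}|$ over $[\frac12,1]$ is thus at least $\hat M/8$, and
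\[
R(\hat\theta)\ge\tfrac12\|\hat\theta\|_{L_1(f)}\ge\frac{\hat M}{16N}.
\]
This is arbitrarily large when $s$ is small. So no sample size independent of $f$ makes Theorem~\ref{thm:loss} true for minimizers over $\mathcal K$.

\begin{thebibliography}{99}

\bibitem[Alishahi, Little, and Phillips(2023)]{ALP}
M.~Alishahi, A.~Little, and J.~M. Phillips.
Linear distance metric learning with noisy labels.
arXiv:2306.03173, 2023. Statement numbers refer to the revision of December 2023.

\bibitem[Blum and Kalai(1999)]{BK99}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Cao et~al.(2016)]{CGY16}
Q.~Cao, Z.-C. Guo, and Y.~Ying.
Generalization bounds for metric and similarity learning.
\emph{Machine Learning}, 102:115--132, 2016.

\bibitem[Catoni(2007)]{Cat07}
O.~Catoni.
\emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
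Institute of Mathematical Statistics, 2007.

\bibitem[Hazan et~al.(2007)]{HAK07}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jain et~al.(2017)]{JMN17}
L.~Jain, B.~Mason, and R.~Nowak.
Learning low-dimensional metrics.
arXiv:1709.06171, 2017.

\bibitem[McAllester(1999)]{McA99}
D.~A. McAllester.
Some PAC-Bayesian theorems.
\emph{Machine Learning}, 37:355--363, 1999.

\bibitem[Verf\"urth(1994)]{Verf94}
R.~Verf\"urth.
A posteriori error estimation and adaptive mesh-refinement techniques.
\emph{Journal of Computational and Applied Mathematics}, 50:67--83, 1994.

\bibitem[Verma and Branson(2015)]{VB15}
N.~Verma and K.~Branson.
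Sample complexity of learning Mahalanobis distance metrics.
arXiv:1505.02729, 2015.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Zhang(2012)]{Zha12}
Z.~Zhang.
Notes on the Sobolev (semi)norms of quadratic functions.
arXiv:1201.6532, 2012.

\bibitem[Zhivotovskiy(2021)]{Zhi21}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
arXiv:2108.08198, 2021.

\end{thebibliography}

\end{document}
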